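# The Exact Step Size Threshold for Regularized Online Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ying proved that the regularized online algorithm in a reproducing kernel Hilbert space converges when its step sizes satisfy the Robbins–Monro conditions and stay below a cap depending on the loss. We determine the largest possible cap. Losses of at most quadratic growth need none. For superquadratic losses an explicit formula gives the threshold: convergence holds up to and including it, and above it the iterates can escape to infinity with probability arbitrarily close to one. As the regularization parameter $\lambda$ tends to zero, the cap rises from order $\lambda^{q-2}$ to order $\lambda^{(q-2)/2}$ for the $q$-norm loss, and from $e^{-\Theta(1/\lambda)}$ to $e^{-\Theta(1/\sqrt\lambda)}$ for the exponential loss. For these losses we also characterize convergence among all nonincreasing step sequences of subexponential decay.

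**Keywords and Phrases:** Online learning algorithm, reproducing kernel Hilbert space, step size threshold, superquadratic loss

**AMS Subject Classification Numbers:** 68T05, 62L20.

## 1 Introduction

Let $X$ be a compact metric space, $Y\subset\mathbb R$ a bounded set and $\rho$ a Borel probability measure on $Z:=X\times Y$. We fix $\kappa>0$ and consider Mercer kernels $K$ on $X$ with $K(x,x)\le\kappa^2$. The associated reproducing kernel Hilbert space is $\mathcal H_K$, so that $f(x)=\langle f,K_x\rangle_K$ with $K_x:=K(x,\cdot)$.

For a loss $V:Y\times\mathbb R\to\mathbb R_+$, convex in its second variable, and for $\lambda>0$, put
$$\mathcal E(f):=\int_Z V(y,f(x))\,d\rho,\qquad \mathcal Q(f):=\mathcal E(f)+\frac\lambda2\|f\|_K^2 .$$
We write $f_\lambda$ for the minimizer of $\mathcal Q$ on $\mathcal H_K$, $\mathcal E^*$ for the infimum of $\mathcal E$ over measurable functions, and $\mathcal D(\lambda):=\mathcal Q(f_\lambda)-\mathcal E^*$. Given independent samples $z_t=(x_t,y_t)$ from $\rho$ and deterministic step sizes $\eta_t>0$, the online algorithm of [4, 11, 12] is
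$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\big(V'(y_t,f_t(x_t))K_{x_t}+\lambda f_t\big), \tag{1.1}$$
where $V'$ is the derivative in the second variable. For given $V,\lambda,\kappa$, we call the step sizes *universally convergent* if, for every choice of $X$, $K$ and $\rho$,
$$\lim_{T\to\infty}\mathbb E\|f_{T+1}-f_\lambda\|_K=0 .$$

The main theorem of Ying [12, Theorem 1] concerns *admissible* losses: $\sup_yV(y,0)<\infty$, and $V'(y,\cdot)$ is locally Lipschitz uniformly in $y$. It gives universal convergence when $\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$ and
$$\eta_t\le\frac1{\mu_0(\lambda)},\qquad \mu_0(\lambda):=\kappa^2M(\lambda)+\lambda. \tag{1.2}$$
Here $M(\lambda)$ is the uniform Lipschitz constant of $V'(y,\cdot)$ on the interval $|s|\le\kappa\max\{\sqrt{2\mathcal D(\lambda)/\lambda},\ \kappa\sup_y|V'(y,0)|/\lambda\}$.

The summability conditions have been relaxed in [13, 6] to
$$\lim_{t\to\infty}\eta_t=0,\qquad\sum_{t=1}^\infty\eta_t=\infty. \tag{1.3}$$
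Our subject is the remaining hypothesis (1.2), which is severe when $V'$ is not globally Lipschitz. For the exponential loss with $\kappa=1$ and $\lambda=0.01$, it requires $\eta_t\le e^{-100}$. We find the best constant that can replace $1/\mu_0(\lambda)$. In this example it lies between $0.02$ and $0.03$.

## 2 Reducing the scheme to a scalar recursion and main results

We use the quantities
$$G(r):=\sup_{y\in Y,\ |s|\le r}|V'(y,s)|,\qquad \Lambda(r):=\frac{G(r)}r,\qquad a:=\sup_{y\in Y,\ s\in\mathbb R}\big(-sV'(y,s)\big).$$

**Definition 1.** *A Borel loss $V\ge0$ is* regular *if it is convex and differentiable in $s$, $\sup_yV(y,0)<\infty$, and $0<G(r)<\infty$ for all $r\ge0$. It is* superquadratic *if, in addition, there is a finite set $Y_0\subseteq Y$ for which*
$$G_0(r):=\max_{y\in Y_0,\ |s|\le r}|V'(y,s)|\quad\text{satisfies}\quad \lim_{r\to\infty}G_0(r)/r=\infty .$$

The requirement $G(0)>0$ only excludes the trivial case in which $f_t=f_\lambda=0$ for every $\rho$. Apart from that case every admissible loss is regular, because $V(y,\pm1)\ge0$ and the Lipschitz condition bound $V'(y,0)$. For a regular loss, $V'(y,\cdot)$ is continuous and nondecreasing, and convexity gives $0<a\le\sup_yV(y,0)$.

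The least square and logistic losses, and $(1-ys)_+^q$ with $1<q\le2$, satisfy $\liminf_{r\to\infty}\Lambda(r)<\infty$. The losses $e^{-ys}$, $(1-ys)_+^q$ and $|y-s|^q$ with $q>2$ are superquadratic. Classification losses are always taken with $Y=\{-1,1\}$.

If $Y$ is finite, every regular loss either satisfies $\liminf\Lambda<\infty$ or is superquadratic. The same holds if $V(y,s)=\phi(y-s)$, since then $G(r)\le G_0(r+\operatorname{diam}Y)$.

We compare (1.1) with the deterministic recursion
$$r_1=0,\qquad r_{t+1}=\Phi_{\eta_t}(r_t), \tag{2.1}$$
where $\Phi_\eta(r)\ge0$ is defined by
$$\Phi_\eta(r)^2:=(1-\eta\lambda)^2r^2+\sup_{y\in Y,\ |s|\le\kappa r}\Big\{\eta^2\kappa^2V'(y,s)^2-2\eta(1-\eta\lambda)sV'(y,s)\Big\}.$$
A pair of positive numbers $(\eta,R)$ is called *stable* if $\Phi_\eta(R)\le R$.

**Lemma 1.** *Let $V$ be regular.*

*(a) For every kernel and every sample, $\|f_t\|_K\le r_t$ for all $t$.*

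*(b) With the convention $0/0=\infty$, the pair $(\eta,R)$ is stable if and only if*
$$\eta\le h_\lambda(R):=\inf_{y\in Y,\ |s|\le\kappa R}\ \frac{2\big(\lambda R^2+sV'(y,s)\big)}{\lambda^2R^2+2\lambda sV'(y,s)+\kappa^2V'(y,s)^2}. \tag{2.2}$$

*(c) If $(\eta,R)$ is stable, $r_n\le R$, and $\eta_t\le\eta$ for $t\ge n$, then $r_t\le R$ for all $t\ge n$.*

*Proof.* Expanding the square in (1.1) gives $\|f_{t+1}\|_K\le\Phi_{\eta_t}(\|f_t\|_K)$. Since $\Phi_\eta$ is nondecreasing, (a) follows by induction.

Let $\mathsf n$ and $\mathsf d$ be the numerator and denominator in (2.2). Then
$$\Phi_\eta(R)^2-R^2=\eta\sup_{y,s}(\eta\mathsf d-\mathsf n),\qquad (\lambda R-\kappa|V'|)^2\le\mathsf d\le(\lambda R+\kappa|V'|)^2 .$$
If $\mathsf d=0$, then $\kappa|V'|=\lambda R$ and $sV'=-\lambda R^2$, so $\mathsf n=0$. This proves (b). By (b), stability is preserved when $\eta$ decreases, and (c) follows. □

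The threshold is
$$\boxed{\ \eta^*(\lambda):=\sup_{R>0}h_\lambda(R).\ } \tag{2.3}$$
It depends only on $V$, $\lambda$ and $\kappa$.

**Theorem 1.** *Let $V$ be regular and $\lambda>0$.*

*(i) If $\liminf_{r\to\infty}\Lambda(r)<\infty$, every sequence satisfying (1.3) is universally convergent.*

*(ii) If $\Lambda(r)\to\infty$, then $0<\eta^*(\lambda)<\infty$, the supremum in (2.3) is attained, and every sequence satisfying (1.3) and $\eta_t\le\eta^*(\lambda)$ is universally convergent. For admissible losses, $\eta^*(\lambda)\ge1/\mu_0(\lambda)$.*

*(iii) If $(\eta,R)$ is stable and $\eta_t\le\eta$ for all $t$, then $\|f_t\|_K\le R$ and*
$$\mathbb E\|f_{t+1}-f_\lambda\|_K^2\le(1-2\lambda\eta_t)\,\mathbb E\|f_t-f_\lambda\|_K^2+\eta_t^2\big(\lambda R+\kappa G(\kappa R)\big)^2. \tag{2.4}$$

For each superquadratic loss and each $\lambda$, the cap in (ii) cannot be increased at all.

**Theorem 2.** *Let $V$ be superquadratic. There are a Mercer kernel with $K(x,x)\equiv\kappa^2$ and a measure $\rho$ with the following property. For all $\lambda>0$, $\eta>\eta^*(\lambda)$ and $\delta\in(0,1)$, some nonincreasing sequence with $\eta_1\le\eta$ satisfies (1.3) and gives*
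$$\mathbb P\big(\|f_t\|_K\to\infty\big)\ge1-\delta,\qquad \mathbb E\|f_t-f_\lambda\|_K\to\infty .$$
*If $G_0(r)\ge r(\ln r)^p$ for some $p>1/2$ and all large $r$, the sequence can also be chosen with $\sum\eta_t^2<\infty$.*

A particular sequence may start above $\eta^*(\lambda)$ and decrease quickly enough to converge. The next theorem decides when this happens. It covers the $q$-norm loss with $q>2$, the exponential loss, and all schedules $\eta_t=\eta_1t^{-\theta}$ with $\theta\ge0$.

**Theorem 3.** *Let $Y=\{-1,1\}$ and let $V(y,s)=\phi(ys)$ be regular, with $\phi$ nonincreasing. Suppose that $\Lambda(r)/r^\varepsilon$ is eventually nondecreasing for some $\varepsilon>0$. A nonincreasing sequence with $\eta_t^{1/t}\to1$ is universally convergent if and only if*
$$\eta_t\to0,\qquad\sum_{t=1}^\infty\eta_t=\infty\qquad\text{and}\qquad\limsup_{t\to\infty}r_t^{1/t}\le1 .$$

We next evaluate the threshold for small $\lambda$. The symbol $\sim$ means that the ratio tends to one.

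**Theorem 4.** *Let $V$ be regular and let the supremum defining $a$ be attained. Suppose that $\Lambda$ is eventually nondecreasing, tends to infinity, and satisfies $\Lambda\big(r+r\Lambda(r)^{-1/2}\big)\sim\Lambda(r)$ as $r\to\infty$. Then*
$$\eta^*(\lambda)\sim\frac{2}{\kappa^2\,\Lambda\big(\kappa\sqrt{a/\lambda}\big)}\qquad(\lambda\to0).$$

For the $q$-norm loss, $\Lambda(r)=q(1+r)^{q-1}/r$ and $a=(1-1/q)^{q-1}$. For the exponential loss, $\Lambda(r)=e^r/r$ and $a=1/e$. Theorem 4 therefore gives the following comparison as $\lambda\to0$.

| Loss | Cap $1/\mu_0(\lambda)$ of [12] | Exact threshold $\eta^*(\lambda)$ |
|---|---|---|
| $(1-ys)_+^q$, $q>2$ | of order $\lambda^{q-2}$ | $\sim\dfrac{2}{q\kappa^q}\Big(\dfrac\lambda a\Big)^{(q-2)/2}$ |
| $e^{-ys}$ | $\sim\kappa^{-2}e^{-\kappa^2/\lambda}$ | $\sim\dfrac{2}{\kappa\sqrt{e\lambda}}\,e^{-\kappa/\sqrt{e\lambda}}$ |

The threshold is a worst case over kernels and measures, and a particular problem may tolerate larger steps. However, the orders $\lambda^{(q-2)/2}$ and $e^{-\Theta(1/\sqrt\lambda)}$ are already optimal for the Gaussian kernel.

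**Proposition 1.** *Let $V$ be one of the two losses in the table, $X=[-1,1]$ and $K(x,x')=e^{-(x-x')^2/2}$. There are constants $c,C>0$ such that, for every small $\lambda$, some measure $\rho$ and some step sizes with*
$$\eta_t\le C/\Lambda(c/\sqrt\lambda),\qquad \sum\eta_t=\infty,\qquad\sum\eta_t^2<\infty$$
*give $\mathbb E\|f_t-f_\lambda\|_K\to\infty$.*

Section 3 contains the proof of Theorem 1, and Section 4 those of Theorems 2 and 3. Theorem 4 and Proposition 1 are proved in Section 5.

A larger cap permits a smaller regularization parameter, which improves the learning rate. For the exponential loss, (1.2) and $\sum_{t\le T}\eta_t\ge1$ force $\lambda\ge\kappa^2/\ln(T/\kappa^2)$. An assumption $\mathcal D(\lambda)=O(\lambda^\beta)$ then gives no bound better than $O((\ln T)^{-\beta})$ on the regularization error. Theorem 1 doubles this exponent.

**Corollary 1.** *Let $V(y,s)=e^{-ys}$ and $\mathcal D(\lambda)=O(\lambda^\beta)$ for some $\beta\in(0,1]$. With $\lambda=64\kappa^2/(\ln T)^2$ and $\eta_t\equiv T^{-3/4}$,*
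$$\mathbb E\,\mathcal E(f_{T+1})-\mathcal E^*=O\big((\ln T)^{-2\beta}\big).$$

*Proof.* Take $R=\lambda^{-1/2}$, so that $G(\kappa R)=T^{1/8}$. The numerator in (2.2) is at least $2(1-1/e)$ and the denominator is $O(T^{1/4})$. Hence $(T^{-3/4},R)$ is stable for large $T$. Since $\|f_\lambda\|_K^2\le2/\lambda$, iterating (2.4) gives
$$\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le\frac2\lambda e^{-2\lambda T^{1/4}}+O\big(T^{-1/2}/\lambda\big)=O\big(T^{-1/2}\ln^2T\big).$$
By convexity, $\mathcal E(f_{T+1})-\mathcal E(f_\lambda)\le\kappa G(\kappa R)\|f_{T+1}-f_\lambda\|_K$. The expected excess error is thus at most $\mathcal D(\lambda)+O(T^{-1/8}\ln T)$. □

In [13], Ying and Zhou obtained convergence under (1.3) for classification losses. As in [12], they control the iterates on a ball with radius of order $1/\lambda$. In [6], Lei and Zhou showed that (1.3) is necessary and sufficient when the variance is positive and the gradient is globally Lipschitz. The unregularized analysis of Lei, Shi and Guo [5] assumes a globally Hölder derivative. Both of these smoothness assumptions exclude superquadratic losses.

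In [7, 8], Lin, Rosasco and Zhou, and Lin and Zhou, treat unregularized iterations for losses of polynomial growth. They use $-sV'(y,s)\le V(y,0)$ to obtain square-root bounds on the iterates. The same observation underlies the radius $\sqrt{a/\lambda}$ in Theorem 4. Confinement arguments for stochastic gradient descent appear in Bottou [2], and the recursion (2.4) is standard once the iterates are bounded.

Divergence by repeated overshooting is known for Euler schemes with superlinear drift [9, 3] and for gradient methods [1]. The last step in the proof of Proposition 1 is the rare-event argument of [9, 3], and Lemma 4 uses the classical supermartingale method for transience [10]. To our knowledge, the exact threshold (2.3), its asymptotics and the criterion of Theorem 3 are new.

## 3 General Convergence Results

Replacing $K,\lambda,\eta_t$ by $K/\kappa^2,\lambda/\kappa^2,\kappa^2\eta_t$ leaves the functions $f_t$ and $f_\lambda$ unchanged and multiplies all norms and radii by $\kappa$. We therefore take $\kappa=1$ in the remaining proofs and write $\|\cdot\|$ for $\|\cdot\|_K$.

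The substitution $s=r\cos\vartheta$ gives $\Phi_\eta(r)=\sup_{\vartheta,y}\Psi_\eta(r,\vartheta,y)$, where $\Psi_\eta\ge0$ and
$$\Psi_\eta(r,\vartheta,y)^2:=\big((1-\eta\lambda)r\cos\vartheta-\eta V'(y,r\cos\vartheta)\big)^2+(1-\eta\lambda)^2r^2\sin^2\vartheta. \tag{3.1}$$
For fixed $y$, this function is continuous in $(\eta,r,\vartheta)$.

**Lemma 2.** *If $V$ is regular, (1.3) holds and $S:=\sup_t\|f_t\|$ is integrable, then $\mathbb E\|f_t-f_\lambda\|\to0$.*

*Proof.* Given the past, $V'(y_t,f_t(x_t))K_{x_t}+\lambda f_t$ has mean $\nabla\mathcal Q(f_t)$. Strong convexity gives $\langle\nabla\mathcal Q(f),f-f_\lambda\rangle\ge\lambda\|f-f_\lambda\|^2$.

Fix $R>0$. The events $\Omega_t:=\{\max_{j\le t}\|f_j\|\le R\}$ decrease, and $\Omega_t$ is determined by $z_1,\dots,z_{t-1}$. Hence $d_t:=\mathbb E\big[\|f_t-f_\lambda\|^2\mathbf 1_{\Omega_t}\big]$ satisfies
$$d_{t+1}\le(1-2\lambda\eta_t)d_t+\eta_t^2\big(\lambda R+G(R)\big)^2. \tag{3.2}$$
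For any $\delta>0$ and all large $t$, this gives $(d_{t+1}-\delta)_+\le(1-2\lambda\eta_t)(d_t-\delta)_+$. So $d_t\to0$ by (1.3). Finally,
$$\mathbb E\|f_t-f_\lambda\|\le\sqrt{d_t}+\mathbb E\big[(S+\|f_\lambda\|)\mathbf 1_{\{S>R\}}\big].$$
Let $t\to\infty$ and then $R\to\infty$. □

*Proof of Theorem 1.* Part (iii) follows from Lemma 1 and (3.2), whose derivation did not use (1.3). For the other parts we use the consequence of (2.2)
$$h_\lambda(R)\ge\frac{2(\lambda R^2-a)}{(\lambda R+G(R))^2}\qquad\text{whenever }\lambda R^2>a. \tag{3.3}$$

(i) There is a constant $C$ with $G(R)\le CR$ for arbitrarily large $R$. For such $R$ with $\lambda R^2\ge2a$, (3.3) gives $h_\lambda(R)\ge h:=\lambda/(\lambda+C)^2$. Choose $n$ with $\eta_t\le h$ for $t\ge n$, and then choose such an $R\ge r_n$. By Lemma 1 the iterates are uniformly bounded, and Lemma 2 applies.

(ii) By (3.3), $\eta^*(\lambda)>0$. Let $(\eta,R)$ be stable. Then $R\ge\Phi_\eta(0)=\eta G(0)$. Taking $\cos\vartheta=\pm1$ in (3.1) also gives $R\ge\eta G(R)-|1-\eta\lambda|R$. Thus
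$$\eta G(0)\le R,\qquad \Lambda(R)\le2/\eta+\lambda. \tag{3.4}$$

Fix $0<h<\eta^*(\lambda)$ and consider the nonempty set of stable pairs with $\eta\ge h$. Since $\Lambda\to\infty$, (3.4) shows that this set is bounded and that $R\ge hG(0)>0$ on it. It is closed, being defined by the inequalities $\Psi_\eta(R,\vartheta,y)\le R$. By compactness, $\eta^*(\lambda)$ is finite and $(\eta^*(\lambda),R)$ is stable for some $R$. Lemmas 1 and 2 give universal convergence.

For an admissible loss we follow [12, Lemma 2]. Take $R=G(0)/\lambda$ and $\eta=1/\mu_0(\lambda)$. For $|s|\le R$ we can write $V'(y,s)=V'(y,0)+\ell s$ with $0\le\ell\le M(\lambda)$. Since $0\le1-\eta\lambda-\eta\ell\le1-\eta\lambda$, the triangle inequality in (3.1) gives
$$\Phi_\eta(R)\le(1-\eta\lambda)R+\eta G(0)=R .$$
Hence $\eta^*(\lambda)\ge1/\mu_0(\lambda)$. □

## 4 Divergence Analysis

Let $V$ be superquadratic. The space $C(\mathbb R)$ with locally uniform convergence is separable and metrizable. So there is a countable set $Y_1$ with $Y_0\subseteq Y_1\subseteq Y$ such that $\{V'(y,\cdot):y\in Y_1\}$ is dense in $\{V'(y,\cdot):y\in Y\}$. Let $\nu$ be a probability measure on $Y_1$ giving positive mass to every point.

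In the *circle model*, $X$ is the unit circle of $\mathbb R^2$, $K(x,x')=x\cdot x'$, and $\rho$ is the product of the uniform measure and $\nu$. We identify $\mathcal H_K$ with $\mathbb R^2$. Let $\vartheta_t$ be the angle from $f_t$ to $x_t$, measured from a fixed direction if $f_t=0$. Given the past, $\vartheta_t$ is uniform and independent of $y_t$. Moreover,
$$\|f_{t+1}\|=\Psi_{\eta_t}(\|f_t\|,\vartheta_t,y_t),\qquad \Phi_\eta(r)=\sup_{\vartheta,\ y\in Y_1}\Psi_\eta(r,\vartheta,y).$$

**Lemma 3.** *In the circle model the following hold.*

*(a) For any step sizes, any $t$ and any $\delta>0$, $\mathbb P(\|f_t\|>r_t-\delta)>0$.*

*(b) If $\eta_t\equiv\eta>\eta^*(\lambda)$, then $\sup_t\|f_t\|=\infty$ almost surely.*

*Proof.* (a) The case $t=1$ is clear. Choose $\vartheta$ and $y\in Y_1$ with $\Psi_{\eta_t}(r_t,\vartheta,y)>r_{t+1}-\delta$. This inequality persists on a neighborhood of $(r_t,\vartheta)$. By the induction hypothesis and Lemma 1(a), with positive probability $(\|f_t\|,\vartheta_t)$ lies in that neighborhood and $y_t=y$.

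(b) We have $\Phi_\eta(r)>r$ for $r>0$ by Lemma 1(b), and for $r=0$ because $G(0)>0$. Fix $A>0$. Each point of $[0,A]$ has a neighborhood on which $\Psi_\eta(r,\vartheta,y)-r$ is bounded below by a positive constant, for one label $y\in Y_1$ and an arc of angles.

A finite subcover gives $\delta_0,p>0$ such that, whenever $\|f_t\|\le A$, the event $\|f_{t+1}\|\ge\|f_t\|+\delta_0$ has conditional probability at least $p$. From any such state the norm exceeds $A$ within $n:=\lfloor A/\delta_0\rfloor+1$ steps with probability at least $p^n$. It therefore exceeds $A$ at some time, almost surely. □

The next lemma shows that a large iterate keeps growing while the steps decrease. Put
$$\Lambda_0(r):=\inf_{u\ge r}\frac{G_0(u/2)}u .$$
This function is nondecreasing and tends to infinity.

**Lemma 4.** *For $\chi,\delta\in(0,1)$ there are $L,b>0$ and $w>1$, depending only on $\chi,\delta,\nu,Y_0$, with the following property in the circle model. Let $n\ge1$ and $A>0$, and suppose that for all $k\ge0$*
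$$\chi\le|1-\lambda\eta_{n+k}|\le\chi^{-1},\qquad \eta_{n+k}\,\Lambda_0(bAw^k)\ge L. \tag{4.1}$$
*Then, given any past with $\|f_n\|\ge A$, with probability at least $1-\delta$ we have $\|f_{n+k}\|\ge bAw^k$ for all $k\ge0$.*

*Proof.* Let $p_0:=\frac13\min_{y\in Y_0}\nu(\{y\})$. For uniform $\vartheta$, dominated convergence gives $\mathbb E(\chi|\sin\vartheta|)^{-2\alpha}\to1$ as $\alpha\downarrow0$. We can thus choose $\alpha>0$, and then $L>\chi^{-1}$, so that
$$\gamma:=(L-\chi^{-1})^{-\alpha}+(1-p_0)^{1/2}\big(\mathbb E(\chi|\sin\vartheta|)^{-2\alpha}\big)^{1/2}<1 .$$
Set $w:=\gamma^{-1/\alpha}$ and $b:=\delta^{1/\alpha}$.

Suppose that $t=n+k$ and $r:=\|f_t\|\ge bAw^k$. By monotonicity of $V'$ there are $y\in Y_0$ and $\sigma\in\{-1,1\}$ with $\sigma V'(y,\sigma r/2)=G_0(r/2)$. The event $\{y_t=y,\ \sigma\cos\vartheta_t\ge1/2\}$ has conditional probability at least $p_0$. On this event,
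$$\|f_{t+1}\|\ge\eta_tG_0(r/2)-\chi^{-1}r\ge(L-\chi^{-1})r .$$
On its complement, (3.1) still gives $\|f_{t+1}\|\ge\chi r|\sin\vartheta_t|$. By the Cauchy–Schwarz inequality, the conditional expectation of $\|f_{t+1}\|^{-\alpha}$ is at most $\gamma r^{-\alpha}$.

Now put $W_k:=(Aw^k/\|f_{n+k}\|)^\alpha$. The condition $\|f_{n+k}\|\ge bAw^k$ is the same as $W_k\le1/\delta$. Hence $W_k$, stopped when it first exceeds $1/\delta$, is a nonnegative supermartingale with $W_0\le1$. By the maximal inequality it exceeds $1/\delta$ with probability at most $\delta$. □

*Proof of Theorem 2.* We use the circle model. Decreasing $\eta$ slightly if necessary, we may assume $\eta\lambda\ne1$. Let $h:=\min\{\eta,1/(2\lambda)\}$ and choose $\chi\le1/2$ with $\chi\le|1-\eta\lambda|\le\chi^{-1}$. Take $L,b,w$ from Lemma 4 with $\delta/2$ in place of $\delta$.

Choose $A$ with $h\Lambda_0(bA)\ge L$. By Lemma 3(b) there is an $N$ such that, with constant step $\eta$, the event $\max_{t\le N}\|f_t\|\ge A$ has probability at least $1-\delta/2$. Define
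$$\eta_t:=\eta\quad(t<N),\qquad \eta_{N+k}:=\max\Big\{\frac h{k+1},\ \frac L{\Lambda_0(bAw^k)}\Big\}\quad(k\ge0).$$
This sequence is nonincreasing and satisfies (1.3). It satisfies (4.1) for every $n\le N$, because $\eta_{n+k}\ge\eta_{N+k}$.

Apply Lemma 4 at the first $n\le N$ with $\|f_n\|\ge A$. It follows that $\|f_t\|\to\infty$ with probability at least $(1-\delta/2)^2\ge1-\delta$. Fatou's lemma gives divergence of the expectations.

Under the additional growth assumption, $\Lambda_0(bAw^k)$ is at least a constant times $k^p$ for large $k$. Thus $\sum\eta_t^2<\infty$. □

*Proof of Theorem 3.* The hypotheses make $V$ superquadratic with $Y_0=Y$. Also $G(r)=|\phi'(-r)|$ and $\phi'(0)<0$.

**Necessity.** First let $X$ be a single point, $K\equiv\tau\in(0,1]$, and let the two labels be equally likely. Then $f_\lambda=0$ and $f_t\equiv\tau\psi_t$, where $\psi_1=0$ and
$$\psi_{t+1}=(1-\lambda\eta_t)\psi_t-\eta_ty_t\phi'(\tau y_t\psi_t).$$
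Universal convergence gives $\mathbb E|\psi_t|\to0$. Then $|\psi_{t+1}-\psi_t|\to0$ and $|\psi_{t+1}-\psi_t|/\eta_t\to|\phi'(0)|$ in probability. Hence $\eta_t\to0$.

Suppose that $\sum\eta_t<\infty$. Put $B:=\prod(1+\lambda\eta_t)\sum\eta_t$, and let $\psi_t^0$ solve the same recursion with $\tau=0$. If $\tau BG(1)\le1$, induction gives $|\psi_t|\le BG(1)$ and
$$|\psi_t-\psi_t^0|\le B\sup_{|s|\le\tau BG(1)}|\phi'(s)-\phi'(0)| .$$
The right side tends to zero with $\tau$. Choose $j$ with $\lambda\eta_i<1$ for $i>j$. For every $t>j$,
$$\mathbb E|\psi_t^0|\ge|\mathbb E(y_j\psi_t^0)|\ge|\phi'(0)|\,\eta_j\prod_{i>j}(1-\lambda\eta_i)>0 .$$
This contradicts $\mathbb E|\psi_t|\to0$ when $\tau$ is small. So (1.3) is necessary.

Finally, suppose that $r_n\ge2\xi^n$ for some $\xi>1$ and infinitely many $n$. In the circle model, Lemma 3(a) gives $\mathbb P(\|f_n\|\ge\xi^n)>0$ for these $n$. Take $\chi=\delta=1/2$ and $A=\xi^n$ in Lemma 4. For large $r$ we have $\Lambda_0(r)\ge c\,r^\varepsilon$ with some $c>0$. Therefore, for large $n$,
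$$\eta_{n+k}\Lambda_0(bAw^k)\ge c\,b^\varepsilon\,\eta_{n+k}\min\{\xi,w\}^{\varepsilon(n+k)} .$$
Since $\eta_t^{1/t}\to1$ and $\eta_t\to0$, condition (4.1) holds for all $k$ once $n$ is large. Then $\|f_t\|\to\infty$ with positive probability, and convergence fails.

**Sufficiency.** By Lemma 2 it is enough to show that $\sup_tu_t$ is integrable, where $u_t:=\|f_t\|$. This is clear if $(r_t)$ is bounded, so assume that it is unbounded.

*Step 1: a one-step bound.* Let $\Lambda(r)/r^\varepsilon$ be nondecreasing on $[\bar r,\infty)$, where $\bar r\ge1$. Choose $R\ge\bar r$ with $\lambda R^2\ge4a+2G(\bar r)^2$. Choose $t_0$ such that $\eta_t\le\min\{1,1/\lambda\}$ and $\eta_t(\Lambda(R)+\lambda)\le2$ for $t\ge t_0$. For $t\ge t_0$ and $v\ge R$, set
$$c_t:=1-\lambda\eta_t,\qquad F_t(v):=\eta_t\Lambda(v)-c_t,\qquad P_t(v):=\eta_t\Lambda(v)\big(\eta_t\Lambda(v)-2c_t\big)_+ .$$
Note that $c_t^2+P_t(v)=\max\{c_t,F_t(v)\}^2$.

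Write $m:=y_tf_t(x_t)$ and $g:=|\phi'(m)|$. Then
$$u_{t+1}^2=c_t^2u_t^2+\Delta,\qquad \Delta:=2c_t\eta_tmg+\eta_t^2g^2K(x_t,x_t).$$
Let $v\ge\max\{u_t,R\}$. If $m\ge-\bar r$, then $\Delta\le\eta_t(2a+G(\bar r)^2)\le\lambda\eta_tv^2/2$. If $m<-\bar r$, then $g=|m|\Lambda(|m|)$ and $\Delta\le m^2P_t(v)$. With $m_-:=\max\{-m,0\}$, we obtain
$$u_{t+1}^2\le\max\big\{(1-\lambda\eta_t/2)v^2,\ c_t^2v^2+m_-^2P_t(v)\big\}. \tag{4.2}$$
The same calculation bounds $\Phi_{\eta_t}$ from above, and the choice $m=-v$ bounds it from below:
$$vF_t(v)\le\Phi_{\eta_t}(v)\le v\max\{1,F_t(v)\}\qquad(v\ge R). \tag{4.3}$$

*Step 2: comparison with $r_t$.* Call a radius $v$ *free* at time $t\ge t_0$ if $v>R$ and $F_t(v)>1$. We have $F_t(R)\le1$, and $F_t(v)=\eta_t(\Lambda(v)+\lambda)-1$ is nonincreasing in $t$. By (4.3), if $u_t$ is not free at time $t$, then $u_j\le\max\{u_t,R\}$ for all $j\ge t$.

The same reasoning applies to $(r_t)$. As this sequence is unbounded, $r_t$ is free for every $t\ge t_0$, and
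$$r_{t+1}=F_t(r_t)\,r_t>r_t .$$
Let $N\le\infty$ be the first $t\ge t_0$ at which $u_t$ is not free. Then
$$\sup_tu_t\le\sup_{t\le N}r_t. \tag{4.4}$$
For $t_0\le t<N$, the ratio $\omega_t:=u_t/r_t\le1$ satisfies
$$\omega_{t+1}\le\omega_t\frac{F_t(u_t)}{F_t(r_t)}\le\omega_t\frac{\Lambda(u_t)}{\Lambda(r_t)}\le\omega_t^{1+\varepsilon}. \tag{4.5}$$

*Step 3: two similar samples separate $u_t$ from $r_t$.* By compactness of $X$ and continuity of $K$, there is a set $E\subseteq Z$ with $\rho(E)>0$ on which the label is constant and $\|K_x-K_{x'}\|\le1/2$. Suppose that $t\ge t_0$ and $z_t,z_{t+1}\in E$. We claim that
$$\omega_j^2\le1-\lambda\eta_{j-1}/2\qquad\text{for some }j\in\{t+1,t+2\}. \tag{4.6}$$

Put $m':=y_tf_{t+1}(x_t)=c_tm+\eta_tgK(x_t,x_t)$, so that $\Delta=\eta_tg(c_tm+m')$. If $m'\le0$, then $c_tm\le0$ and $\Delta\le0$. Hence $u_{t+1}\le c_tr_{t+1}$, and (4.6) holds with $j=t+1$.

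If $m'>0$, then $y_{t+1}f_{t+1}(x_{t+1})\ge-u_{t+1}/2$. Apply (4.2) at time $t+1$ with $v=r_{t+1}$. The first term of the maximum is at most $(1-\lambda\eta_{t+1}/2)r_{t+2}^2$. The second is at most
$$c_{t+1}^2v^2+\tfrac14v^2P_{t+1}(v)=\tfrac34c_{t+1}^2r_{t+1}^2+\tfrac14r_{t+2}^2\le\big(1-\tfrac34\lambda\eta_{t+1}\big)r_{t+2}^2 .$$
So (4.6) holds with $j=t+2$.

*Step 4: the tail of $N$.* Let $J$ be the first $t\ge t_0$ with $z_t,z_{t+1}\in E$. By independence, $\mathbb P(J\ge t_0+2k)\le(1-\rho(E)^2)^k$.

If $N>n$ and $J+2\le n/2$, then $u_n>1$, and (4.5) and (4.6) give
$$\ln r_n\ge\ln(1/\omega_n)\ge(1+\varepsilon)^{n/2}\,\lambda\eta_n/4 .$$
The left side is $o(n)$, while the right side grows exponentially because $\eta_n^{1/n}\to1$. Both sides are deterministic, so the inequality fails for all large $n$. For those $n$ we have $\mathbb P(N>n)\le\mathbb P(J>n/2-2)$, which decays exponentially. By (4.4),
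$$\mathbb E\sup_tu_t\le\sum_{n\ge1}r_n\,\mathbb P(N\ge n)<\infty .\qquad\square$$

## 5 Asymptotic Analysis of the Threshold

*Proof of Theorem 4.* Put $R_0:=\sqrt{a/\lambda}$. Let $\Lambda$ be nondecreasing on $[\bar r,\infty)$, and let $a=-s_0V'(y_0,s_0)$. Take $\lambda$ so small that $R_0\ge\max\{\bar r,|s_0|\}$ and $\Lambda(R_0)>\lambda$.

For the upper bound, let $(\eta,R)$ be stable. By (2.2), $\lambda R^2\ge-sV'(y,s)$ whenever $|s|\le R$. Suppose that $R<|s_0|$. The choice $s=R\operatorname{sign}s_0$ and the monotonicity of $V'(y_0,\cdot)$ give $\lambda R^2\ge Ra/|s_0|$. Then $\lambda s_0^2>a$, contrary to $R_0\ge|s_0|$. Hence $R\ge|s_0|$, and the choice $s=s_0$ gives $R\ge R_0$. Now (3.4) yields
$$\eta^*(\lambda)\le\frac2{\Lambda(R_0)-\lambda}. \tag{5.1}$$

For the lower bound, fix $\zeta\in(0,1)$ and put
$$R:=R_0\big(1+\Lambda(R_0)^{-1/2}\big),\qquad\eta:=2\zeta/\Lambda(R).$$
For small $\lambda$ we have $1-\eta\lambda\ge\zeta$. With $g:=V'(y,s)$, the denominator in (2.2) is at most $2\lambda(\lambda R^2+sg)+g^2$. So $(\eta,R)$ is stable provided that
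$$\eta g^2\le2\zeta(\lambda R^2+sg)\qquad\text{for all }y\in Y,\ |s|\le R. \tag{5.2}$$

If $|s|\ge\bar r$ and $sg\ge0$, then $g^2\le\Lambda(R)\,sg$, and (5.2) holds. In all other cases $|g|\le G(\bar r)$, since $sg<0$ implies $|g|\le|V'(y,0)|$. The left side of (5.2) is then at most $2G(\bar r)^2/\Lambda(R_0)$, while the right side is at least
$$2\zeta(\lambda R^2-a)\ge4\zeta a\,\Lambda(R_0)^{-1/2}.$$
Thus (5.2) holds for small $\lambda$, and $\eta^*(\lambda)\ge2\zeta/\Lambda(R)\sim2\zeta/\Lambda(R_0)$. Let $\zeta\uparrow1$. □

We can now verify the example of Section 1. For the exponential loss with $\lambda=0.01$, (5.1) gives $\eta^*(\lambda)<0.03$. Stability of $(\eta,R)=(0.02,6.2)$ means that
$$\eta e^{-2m}+2(1-\eta\lambda)me^{-m}\le(2-\eta\lambda)\lambda R^2\qquad(|m|\le R).$$
The right side exceeds $0.76$. For $m\ge-0.02$ the left side is at most $0.021+2/e<0.76$. For $m\le-0.02$ it is negative, because the convex function $\eta e^u-2(1-\eta\lambda)u$ is negative at $u=0.02$ and at $u=6.2$.

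*Proof of Proposition 1.* Write $V(y,s)=\phi(ys)$, and fix $\varepsilon>0$ such that $\Lambda(r)/r^\varepsilon$ is eventually nondecreasing. Put
$$g_0:=|\phi'(1/2)|,\qquad c_0:=\min\{1/8,\ g_0/2\},\qquad C:=9\sup_{k\ge0}(k+1)8^{-\varepsilon k},$$
$$d:=\sqrt\lambda,\qquad v:=\frac{c_0}{3\sqrt\lambda},\qquad\eta:=\frac C{\Lambda(v)} .$$
For small $\lambda$ we have $d<1$, $\eta\lambda<1$ and $\eta G(1/2)\le1/4$. Let $\rho$ be uniform on the four points $(d,1)$, $(-d,-1)$, $(1,1)$ and $(1,-1)$. We exhibit one sample path on which the iterates grow quickly.

In the first phase we use the step $\eta$ and only the first two points. Then $f_t=\alpha_+K_d-\alpha_-K_{-d}$ with $\alpha_\pm\ge0$. At each step we present the point whose coefficient is smaller, breaking ties arbitrarily.

Suppose that $\alpha_++\alpha_-\le c_0/\lambda$ and $|\alpha_+-\alpha_-|\le\eta G(1/2)$, as is the case initially. Since $K(d,-d)=e^{-2\lambda}$,
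$$|f_t(\pm d)|\le|\alpha_+-\alpha_-|+2\lambda(\alpha_++\alpha_-)\le1/2 .$$
The next step multiplies both coefficients by $1-\eta\lambda$ and adds a number in $[\eta g_0,\eta G(1/2)]$ to the smaller one. It preserves the bound on the difference and increases the sum by at least $\eta g_0/2$. So the sum first exceeds $c_0/\lambda$ at some time $N$. For small $\lambda$ we then have
$$f_N(1)\ge(\alpha_++\alpha_-)\,e^{-(1+d^2)/2}\sinh d-\frac14\ge\frac{c_0}{e\sqrt\lambda}-\frac14\ge v .$$

In the second phase we set $\eta_{N+k}:=\eta/(k+1)$ and present $x=1$ with the label opposite to the sign of $f_{N+k}(1)$. If $u:=|f_{N+k}(1)|\ge8^kv$, then
$$\eta_{N+k}\Lambda(u)\ge\frac{C\,8^{\varepsilon k}}{k+1}\ge9,\qquad\text{so}\qquad|f_{N+k+1}(1)|\ge\big(\eta_{N+k}\Lambda(u)-1\big)u\ge8u .$$
The first $N+k-1$ samples follow this path with probability $4^{-(N+k-1)}$. Since $\|f\|\ge|f(1)|$, we conclude that $\mathbb E\|f_{N+k}\|\ge4^{1-N}2^kv\to\infty$. This proves the proposition with $c=c_0/3$. □
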